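\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Mean Field LQG Games with a Backward Major Player and Responsive Minor Players: A Short Proof of the $\epsilon$-Nash Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the $\epsilon$-Nash theorem of Huang, Wang and Wu for a scalar linear-quadratic-Gaussian game with one backward major player and $N$ forward minor players. As in their work, the initial states are i.i.d.\ and square integrable, and the offset in the minor players' feedback responds to the control of the major player. We compute the change in cost caused by a deviation exactly, in the $N$-player game itself. It follows that the major player gains nothing by deviating and that a minor player gains at most $O(1/N)$, which improves the original bound $O(1/\sqrt N)$. We also prove that the consistency system defining the strategies is uniquely solvable on every finite horizon.
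\end{abstract}

\noindent{\bf Key words:} Backward stochastic differential equation, $\epsilon$-Nash equilibrium, Major player, Mean-field game, Strong convexity

\section{Introduction}

Mean-field games, introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, produce decentralized strategies for a large population by solving a model with infinitely many agents. The strategies are justified by showing that no agent in the finite population can gain more than a small amount $\epsilon$ by abandoning them. Linear-quadratic-Gaussian (LQG) games with a major player go back to M.~Huang \cite{H10}, and Nguyen and Huang \cite{NH} treated a mean field that responds to the major player's control. J.~Huang, Wang and Wu \cite{HWW} let the major player's state solve a backward stochastic differential equation (BSDE) and obtained $\epsilon=O(1/\sqrt N)$; see also their journal article \cite{HWW16}. Related games with a backward leader were studied by Si and Wu \cite{SW} and by Cong and Shi \cite{CS}.

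The usual proof of the $\epsilon$-Nash property compares the finite game with its limit twice, once at the proposed strategies and once at a deviation; see for example \cite{BSYY} and, recently, \cite{FMP}. In \cite[Section 4]{HWW} this takes four lemmas and two propositions. They involve an a priori bound on profitable deviations, moment bounds for the perturbed populations, limiting copies of the players, and an intermediate system whose average omits one player.

In this paper we prove the main theorem \cite[Theorem 4.1]{HWW} without any of these devices, and without the limiting control problem of a minor player. Two identities replace them.
\begin{itemize}
\item The error between the state average and the mean field does not depend on the major player's control, and it is orthogonal to everything that player observes. Hence the major player's finite and limiting costs differ by a constant.
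\item One application of It\^o's formula shows that the linear term of a minor player's actual cost, expanded at the proposed strategy, is $O(1/\sqrt N)$. Completing a square then bounds the gain by $O(1/N)$ for all deviations at once.
\end{itemize}
The model, hypothesis (H1), strategies and deviations are those of \cite{HWW}. In particular, the minor players' offset is recomputed when the major player deviates. Remark \ref{r:frozen} shows that the theorem can fail without this convention. We use no result of \cite{HWW}. The solvability of the consistency system, stated there without proof for $B_0\ne0$, is proved here for every $B_0$.

Several ingredients have earlier sources. The consistency system and the duality pairing in Lemma \ref{l:major} come from \cite{HWW}. Riccati decoupling is classical \cite{MY}, and a splitting $\Pi=P+K$ like the one below appears in \cite{CS}. Variational and convexity arguments are used to characterize best responses in \cite{CS} and by Firoozi, Jaimungal and Caines \cite{FJC}. Separating a mean from an orthogonal fluctuation is standard in mean-field control \cite{Y13}, and bounding an optimality gap by a squared gradient is standard in optimization \cite{Po}. The rate $O(1/N)$ was obtained by Huang and Yang \cite{HY} for linear-quadratic games without a major player, by rescaling high-dimensional Riccati equations. Cong, Shi and Wang \cite{CSW} construct decentralized Stackelberg equilibria for finite populations in another model. Our contribution is the short verification that these tools give when applied directly to the finite game of \cite{HWW}.

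Section 2 describes the game. Section 3 constructs the strategies, Section 4 proves the equilibrium property, and Section 5 contains closing comments.

\section{Problem formulation}

Fix $T>0$. Let $W_0,\dots,W_N$ be independent real Brownian motions and $x_{10},\dots,x_{N0}$ real random variables. Let $\{\mathcal F^0_t\}$ be the augmented filtration of $W_0$, and $\{\mathcal F_t\}$ the augmented filtration generated by all the $W_j$ and $x_{j0}$. For real processes we write
\[
\ip{f}{g}=\E\int_0^T f(t)g(t)\,dt,\qquad \|f\|^2=\ip{f}{f}.
\]
The major player $\mathcal A_0$ chooses $u_0$ in the Hilbert space $\mathcal U_0$ of $\mathcal F^0_t$-progressive processes of finite norm. The minor player $\mathcal A_i$, $1\le i\le N$, chooses $u_i$ in the space $\mathcal U_i$ of $\mathcal F_t$-progressive processes of finite norm. With $x^{(N)}=\frac1N\sum_{j=1}^Nx_j$, the states satisfy
\begin{align}
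dx_0&=(A_0x_0+B_0u_0+C_0z_0)\,dt+z_0\,dW_0, & x_0(T)&=\xi,\label{major}\\
dx_i&=(Ax_i+Bu_i+Dx^{(N)}+\alpha x_0)\,dt+\sigma\,dW_i, & x_i(0)&=x_{i0},\label{minor}
\end{align}
where $\xi$ is $\mathcal F^0_T$-measurable and square integrable. The costs are
\begin{align*}
J_0(u_0,u_{-0})&=\tfrac12\big(Q_0\|x_0-x^{(N)}\|^2+R_0\|u_0\|^2+H_0\E|x_0(0)|^2\big),\\
J_i(u_i,u_{-i})&=\tfrac12\big(Q\|x_i-x^{(N)}\|^2+R\|u_i\|^2+H\E|x_i(T)|^2\big),
\end{align*}
where $u_{-i}$ lists the strategies of the players other than $\mathcal A_i$. All coefficients are real constants, with $Q_0,H_0,Q,H\ge0$ and $R_0,R>0$. We assume:
\begin{description}
\item[(H1)] The $x_{i0}$ are i.i.d., have mean $x$ and finite variance, and are independent of $(W_0,\dots,W_N)$.
\end{description}
The coefficients, $\xi$ and the law of $x_{10}$ do not vary with $N$. The letter $C$ denotes constants depending only on these data and on $T$.

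\medskip
\noindent\textbf{Problem (I).} Find strategies from which no player $\mathcal A_i$, $0\le i\le N$, can lower $J_i$ by more than $\epsilon$, where $\epsilon\to0$ as $N\to\infty$. The deviations are specified in Definition \ref{d:nash}.

\begin{remark}\label{r:standard}\upshape
We use the following standard fact \cite{PP,EPQ}. If $\lambda,\mu$ are bounded deterministic functions, $f\in\mathcal U_0$ and $\zeta\in L^2(\mathcal F^0_T)$, then the BSDE $dY=(\lambda Y+\mu Z+f)dt+ZdW_0$, $Y(T)=\zeta$, has a unique solution $(Y,Z)\in\mathcal U_0^2$, and $\E\sup_t|Y(t)|^2+\|Z\|^2$ is at most a constant times $\E\zeta^2+\|f\|^2$. Linear forward equations satisfy the analogous estimate. All state and adjoint processes below therefore have square-integrable suprema. By the Burkholder--Davis--Gundy inequality, the stochastic integrals in It\^o's formula for a product of two of them have mean zero.
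\end{remark}

\section{The Limiting Problem and the NCE System}

Put $b=B^2/R$ and let $P$ solve
\begin{equation}\label{riccati}
\dot P+2AP-bP^2+Q=0,\qquad P(T)=H.
\end{equation}
By comparison, $P$ stays between $0$ and the solution of the linear equation with $b=0$, so it exists on $[0,T]$. Set
\[
a=A-bP,\qquad c=Q-DP.
\]
To each $u_0\in\mathcal U_0$, with state $x_0$ given by \eqref{major}, we attach a mean field $\bar x$ and an offset $k$ by
\begin{equation}\label{response}
\left\{\begin{aligned}
d\bar x&=[(a+D)\bar x-bk+\alpha x_0]\,dt, & \bar x(0)&=x,\\
dk&=[-ak+c\bar x-\alpha Px_0]\,dt+\beta\,dW_0, & k(T)&=0,
\end{aligned}\right.
\end{equation}
and adjoint processes by
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
dq&=[aq+bp]\,dt, & q(0)&=0,\\
dp&=[-(a+D)p-cq+Q_0(x_0-\bar x)]\,dt+\bar\beta\,dW_0, & p(T)&=0,\\
dp_0&=[-A_0p_0-Q_0(x_0-\bar x)-\alpha p+\alpha Pq]\,dt-C_0p_0\,dW_0, & p_0(0)&=-H_0x_0(0).
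\end{aligned}\right.
\end{equation}
All unknowns in this section are sought in $\mathcal U_0$. Equations \eqref{major}, \eqref{response} and \eqref{adjoint}, together with
\begin{equation}\label{stationary}
R_0u_0+B_0p_0=0,
\end{equation}
form the Nash certainty equivalence (NCE) system \cite[(17)]{HWW}.

\medskip
\noindent\textbf{Problem (II).} Subject to \eqref{major} and \eqref{response}, minimize over $u_0\in\mathcal U_0$ the cost
\[
\bar J_0(u_0)=\tfrac12\big(Q_0\|x_0-\bar x\|^2+R_0\|u_0\|^2+H_0\E|x_0(0)|^2\big).
\]

One lemma solves both \eqref{response} and \eqref{adjoint}.

\begin{lemma}\label{l:decouple}
For $\theta\in\{0,D\}$, $\eta\in\mathbb R$ and $f,g\in\mathcal U_0$, the system
\[
\left\{\begin{aligned}
dX&=[(a+\theta)X-bY+f]\,dt, & X(0)&=\eta,\\
dY&=[-(a+D-\theta)Y+cX+g]\,dt+Z\,dW_0, & Y(T)&=0
\end{aligned}\right.
\]
has a unique solution, and this solution is a bounded linear function of $(\eta,f,g)$.
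\end{lemma}
{\it Proof.} Let $\gamma=2A+D$. Since $bH\ge0$, the function
\[
\Pi(t)=\frac{H\exp(\gamma(T-t))}{1+bH\int_t^T\exp(\gamma(T-s))\,ds}
\]
is defined on $[0,T]$. It solves $\dot\Pi+\gamma\Pi-b\Pi^2=0$, $\Pi(T)=H$. Subtracting \eqref{riccati}, we see that $K=\Pi-P$ satisfies
\[
\dot K+(2a+D)K-bK^2=c,\qquad K(T)=0.
\]
The invertible substitution $h=Y-KX$ therefore turns the system into
\[
\left\{\begin{aligned}
dh&=[-(a+D-\theta-bK)h+g-Kf]\,dt+Z\,dW_0, & h(T)&=0,\\
dX&=[(a+\theta-bK)X-bh+f]\,dt, & X(0)&=\eta.
\end{aligned}\right.
\]
The first equation does not involve $X$. Apply Remark \ref{r:standard} to the two equations in turn. \hfill$\Box$

\medskip
Taking $\theta=D$ and $(X,Y)=(\bar x,k)$ solves \eqref{response}. Taking $\theta=0$ and $(X,Y)=(-q,p)$ solves the first two lines of \eqref{adjoint}, and the third line is then a linear forward equation. Thus each $u_0\in\mathcal U_0$ determines all these processes uniquely.

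When $u_0$ is replaced by $u_0+w$, the increments $\delta x_0,\delta\bar x,\delta k$ solve \eqref{major} and \eqref{response} with control $w$ and with $\xi=0$, $x=0$. They are bounded linear functions of $w$ alone.

\begin{lemma}\label{l:major}
For all $u_0,w\in\mathcal U_0$, with $p_0$ the adjoint process attached to $u_0$,
\begin{equation}\label{expand0}
\bar J_0(u_0+w)-\bar J_0(u_0)=\ip{R_0u_0+B_0p_0}{w}+\tfrac12\Lambda(w),
\end{equation}
where $\Lambda(w)=Q_0\|\delta x_0-\delta\bar x\|^2+R_0\|w\|^2+H_0\E|\delta x_0(0)|^2$.
\end{lemma}
{\it Proof.} Write $g=Q_0(x_0-\bar x)$. It\^o's formula gives the following drifts:
\begin{equation}\label{drifts}
\begin{aligned}
p_0\,\delta x_0:&\quad B_0p_0w+(-g-\alpha p+\alpha Pq)\,\delta x_0,\\
p\,\delta\bar x:&\quad \alpha p\,\delta x_0+(g-cq)\,\delta\bar x-bp\,\delta k,\\
q\,\delta k:&\quad -\alpha Pq\,\delta x_0+cq\,\delta\bar x+bp\,\delta k.
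\end{aligned}
\end{equation}
Their sum is $B_0p_0w-g(\delta x_0-\delta\bar x)$. The sum of the three products equals $0$ at time $T$ and $-H_0x_0(0)\delta x_0(0)$ at time $0$. Hence
\[
\ip{g}{\delta x_0-\delta\bar x}+H_0\E[x_0(0)\delta x_0(0)]=\ip{B_0p_0}{w}.
\]
Expanding the squares in $\bar J_0(u_0+w)$ now gives \eqref{expand0}. \hfill$\Box$

\begin{theorem}\label{t:nce}
The NCE system has a unique solution. Its control $\tilde u_0=-B_0R_0^{-1}p_0$ is the unique minimizer in Problem \textup{(II)}.
\end{theorem}
{\it Proof.} Since $R_0\|w\|^2\le\Lambda(w)\le C\|w\|^2$, the function $\Lambda^{1/2}$ is an equivalent Hilbert norm on $\mathcal U_0$. Take $u_0=0$ in \eqref{expand0} and represent the linear term by Riesz's theorem for this norm. This gives $\tilde u_0\in\mathcal U_0$ with $\bar J_0(w)=\mathrm{const}+\frac12\Lambda(w-\tilde u_0)$, so $\tilde u_0$ is the unique minimizer. By \eqref{expand0} again, a control is a minimizer if and only if it satisfies \eqref{stationary}. \hfill$\Box$

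\section{$\epsilon$-Nash Equilibrium Analysis}

The major player's strategy is the control $\tilde u_0$ of Theorem \ref{t:nce}. The strategy of each minor player is the rule
\begin{equation}\label{rule}
u_j=-BR^{-1}(Px_j+k),
\end{equation}
where $k$ is attached by \eqref{response} to the control that the major player uses. A player following this rule has dynamics
\begin{equation}\label{closed}
dx_j=(ax_j-bk+Dx^{(N)}+\alpha x_0)\,dt+\sigma\,dW_j.
\end{equation}
We write $\tilde x_j$, $\tilde x^{(N)}$ and $\tilde u_j$ for the states, their average and the controls when everyone follows these strategies.

\begin{definition}\label{d:nash}
For $0\le i\le N$ and $u_i\in\mathcal U_i$, let $J_i(u_i,\tilde u_{-i})$ be the cost of $\mathcal A_i$ when it uses $u_i$, every other minor player follows \eqref{rule}, and, if $i\neq0$, the major player uses $\tilde u_0$. The strategies form an $\epsilon$-Nash equilibrium if, for all such $i$ and $u_i$,
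\[
J_i(\tilde u_i,\tilde u_{-i})\le J_i(u_i,\tilde u_{-i})+\epsilon.
\]
\end{definition}
These are exactly the deviations of \cite[(38)--(42)]{HWW}, so the following theorem contains \cite[Theorem 4.1]{HWW}.

\begin{theorem}\label{t:main}
Under \textup{(H1)}, there is a constant $C$ such that, for every $N\ge1$,
\begin{align}
J_0(\tilde u_0,\tilde u_{-0})&\le J_0(u_0,\tilde u_{-0}), && u_0\in\mathcal U_0,\label{main0}\\
J_i(\tilde u_i,\tilde u_{-i})&\le J_i(u_i,\tilde u_{-i})+C/N, && u_i\in\mathcal U_i,\quad 1\le i\le N.\label{maini}
\end{align}
Thus the strategies form an $\epsilon$-Nash equilibrium, in the sense of Definition \ref{d:nash}, with $\epsilon=C/N$.
\end{theorem}

We prepare the proof with one identity for each type of player.

\begin{lemma}\label{l:error}
Let $\mathcal A_0$ use any $u_0\in\mathcal U_0$ and let all minor players follow \eqref{rule}. Then $e=x^{(N)}-\bar x$ does not depend on $u_0$, it satisfies $\|e\|^2\le C/N$, and
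\begin{equation}\label{id0}
J_0(u_0,\tilde u_{-0})=\bar J_0(u_0)+\tfrac12Q_0\|e\|^2.
\end{equation}
\end{lemma}
{\it Proof.} Average \eqref{closed} over $j$ and subtract the equation for $\bar x$. The terms in $k$ and $x_0$ cancel, leaving $de=(a+D)e\,dt+\frac{\sigma}{N}\sum_{j=1}^NdW_j$. With $\Phi(t)=\exp\int_0^t(a+D)\,ds$, we get
\[
e(t)=\frac{\Phi(t)}{N}\sum_{j=1}^N\Big(x_{j0}-x+\sigma\int_0^t\Phi(s)^{-1}dW_j(s)\Big).
\]
This expression does not involve $u_0$. By (H1) the summands are i.i.d., centered and square integrable, so $\|e\|^2\le C/N$. They are also independent of $W_0$, while $x_0-\bar x$ is $\mathcal F^0_t$-adapted. Hence $\ip{x_0-\bar x}{e}=0$, and $\|x_0-x^{(N)}\|^2=\|x_0-\bar x\|^2+\|e\|^2$. \hfill$\Box$

\medskip
Now let $\mathcal A_0$ use $\tilde u_0$, and let one minor player $\mathcal A_i$ use any $u_i\in\mathcal U_i$. The processes $x_0,\bar x,k$ are unaffected, and we keep the notation $e=\tilde x^{(N)}-\bar x$. Denote the new states by $x_j$ and put
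\[
v=u_i-\tilde u_i,\qquad y=x_i-\tilde x_i,\qquad S=\sum_{j=1}^N(x_j-\tilde x_j).
\]
For $j\ne i$, the difference $x_j-\tilde x_j$ has derivative $a(x_j-\tilde x_j)+DS/N$ by \eqref{closed}. Using \eqref{minor} for $j=i$ and summing over $j$, we obtain
\begin{equation}\label{ode}
\dot y=Ay+\frac DN S+Bv,\qquad \dot S=(a+D)S+bPy+Bv,\qquad y(0)=S(0)=0.
\end{equation}

\begin{lemma}\label{l:minor}
Let $p_i=P\tilde x_i+k$ and $r_i=\tilde x_i-\tilde x^{(N)}$. Then
\begin{equation}\label{idi}
\begin{aligned}
J_i(u_i,\tilde u_{-i})-J_i(\tilde u_i,\tilde u_{-i})
={}&-\ip{ce}{y}+\frac1N\ip{Dp_i-Qr_i}{S}\\
&+\tfrac12\big(Q\|y-S/N\|^2+R\|v\|^2+H\E|y(T)|^2\big).
\end{aligned}
\end{equation}
\end{lemma}
{\it Proof.} Expanding the squares in $J_i$ gives the second line of \eqref{idi} plus the linear term
\begin{equation}\label{linear}
Q\ip{r_i}{y-S/N}+R\ip{\tilde u_i}{v}+H\E[\tilde x_i(T)y(T)].
\end{equation}
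We have $\dot P+aP=-AP-Q$, $a+bP=A$ and $c+DP=Q$. So \eqref{closed} and \eqref{response} yield
\[
dp_i=-(Ap_i+Qr_i+ce)\,dt+\sigma P\,dW_i+\beta\,dW_0,\qquad p_i(T)=H\tilde x_i(T).
\]
By \eqref{ode} and It\^o's formula for $p_iy$,
\[
H\E[\tilde x_i(T)y(T)]=\ip{p_i}{Bv+DS/N}-\ip{Qr_i+ce}{y}.
\]
Substitute this into \eqref{linear} and use $R\tilde u_i=-Bp_i$. What remains is $-\ip{ce}{y}+\frac1N\ip{Dp_i-Qr_i}{S}$. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{t:main}.} By Lemma \ref{l:error}, $J_0(\cdot,\tilde u_{-0})$ and $\bar J_0$ differ by a constant. Theorem \ref{t:nce} then gives \eqref{main0}.

For \eqref{maini}, the coefficients of \eqref{ode} are bounded uniformly in $N$, so Gronwall's inequality gives $\|y\|+\|S\|\le C\|v\|$. Next, $\tilde x_i$ solves the scalar linear equation \eqref{closed} with forcing term $-bk+D(\bar x+e)+\alpha x_0$, whose norm is bounded uniformly in $N$. Thus $\|\tilde x_i\|\le C$, and consequently $\|Dp_i-Qr_i\|\le C$. Since $\|e\|\le C/\sqrt N$, identity \eqref{idi} gives a constant $L$, independent of $N$, $i$ and $u_i$, such that
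\[
J_i(u_i,\tilde u_{-i})-J_i(\tilde u_i,\tilde u_{-i})\ \ge\ \frac R2\|v\|^2-\frac{L}{\sqrt N}\|v\|\ \ge\ -\frac{L^2}{2RN}.
\]
This proves \eqref{maini}. \hfill$\Box$

\medskip
The next two remarks show the limits of the theorem and are not needed for its proof. In both we take
\[
A=A_0=C_0=H_0=\sigma=x=0,\qquad B=Q=R=H=B_0=Q_0=R_0=\xi=\E x_{10}^2=1,
\]
so that $b=1$, $P\equiv1$ and $a\equiv-1$.

\begin{remark}\upshape
For these strategies the order $1/N$ cannot be improved in general. Let $D=\alpha=0$. Then $c=1$, $\bar x=k=0$ and $\tilde x_j(t)=\exp(-t)x_{j0}$. Put $\zeta=\frac1N\sum_jx_{j0}$ and take the admissible perturbation $v\equiv\lambda\zeta$, for which $y(t)=S(t)=\lambda t\zeta$. Since $\E\zeta^2=1/N$ and $\E[(x_{i0}-\zeta)\zeta]=0$, the right side of \eqref{idi} is at most
\[
\frac1N\Big[-\lambda\int_0^Tt\exp(-t)\,dt+\frac{\lambda^2}{2}\Big(\frac{T^3}{3}+T+T^2\Big)\Big].
\]
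For small $\lambda>0$ the bracket is a negative constant independent of $N$.
\end{remark}

\begin{remark}\label{r:frozen}\upshape
The response of $k$ to $u_0$, prescribed in \cite[(39)--(40)]{HWW}, gives $\mathcal A_0$ the role of a Stackelberg leader. It cannot be dropped. Let $D=\alpha=1$, so that $c=0$, and suppose that the process $k$ stays frozen at its equilibrium value when $\mathcal A_0$ deviates. Then \eqref{id0} still holds, with $\bar x$ and $\bar J_0$ computed from the first line of \eqref{response} and the frozen $k$. The first two lines of \eqref{drifts} with $\delta k=0$, together with \eqref{stationary}, show that the derivative of $J_0$ at $\tilde u_0$ in the direction $w$ is
\[
\ip{q}{\delta x_0}=-\E\int_0^Tw(t)\int_0^tq(s)\,ds\,dt.
\]
Here we used $\delta x_0(t)=-\E[\int_t^Tw\,ds\mid\mathcal F^0_t]$. If this derivative vanished for all $w$, then $q=0$, and the three lines of \eqref{adjoint} would give in turn $p=0$, $x_0=\bar x$ and $p_0=0$. But then $\tilde u_0=0$ and $x_0\equiv1$, contradicting $\bar x(0)=0$. So with $k$ frozen, the major player can gain a positive amount independent of $N$.
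\end{remark}

\section{Conclusion}

For the game and the deviations of \cite{HWW}, the $\epsilon$-Nash property follows from the identities \eqref{id0} and \eqref{idi}. The first makes the major player's control exactly optimal for every $N$. The second bounds a minor player's gain by the square of a quantity of order $1/\sqrt N$. The construction of the strategies used the scalar structure, through the formula for $\Pi$. Identity \eqref{id0} used the facts that the major player observes only $W_0$ and that the state average does not enter its dynamics. Models without these features would need further arguments.

\end{document}
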